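# What Limits Local Updates: The Role of Memory and Conditioning

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Federated learning trains a model on data that stay with the clients. Its standard algorithms, Local SGD and mini-batch SGD, carry only a few vectors from one round to the next. A large literature asks how much is gained by computing more on each client. Patel's thesis [1] organizes this question around min-max optimality, and later work sharpens its rates [2].

The lower bounds in this theory concern a specific algorithm, or algorithms that see the data only through a gradient oracle [1–4]. A real client holds samples and can compute anything from them. For least squares in dimension $d$, this makes a large difference. When the noise is small, about $2d$ samples determine the solution whatever the condition number $\kappa$, while accelerated gradient methods use about $d\sqrt\kappa$. However, the direct solution stores a $d\times d$ matrix. Could a better local solver, sketch or preconditioner save samples at a much smaller cost? Sharan, Sidford and Valiant [5] conjectured that none can: with subquadratic memory, ill-conditioned Gaussian regression should require $d\cdot\mathrm{poly}(\kappa)$ samples.

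This paper proves a lower bound of this form, with the sharp exponent, for inverse-polynomial label noise.

### 1.1 Contributions of this Paper

- **A lower bound for arbitrary local computation.** Suppose that each client holds at most a small constant times $d$ i.i.d. samples, with label noise $\sigma$. Any algorithm that keeps at most $d^2/\mathrm{poly}(\kappa/\epsilon\sigma)$ bits between clients needs $\Omega(d\sqrt\kappa\log(1/\epsilon))$ samples to reach error $\epsilon$. We make no span, oracle or running-time assumption.

- **Min-max optimality of accelerated mini-batch SGD.** This method attains the bound up to a numerical constant, using $\tilde O(d)$ bits. In this regime, no use of local computation improves on it by more than a constant factor.

- **A polynomial memory–sample separation for regression.** For every fixed $\nu\in(0,1)$, we obtain Gaussian regression problems that need $2d+1$ samples with $\tilde O(d^2)$ bits of memory, but $d^{1+\Omega(\nu)}$ samples with $d^{2-\nu}$ bits. To our knowledge, no polynomial separation was known for this problem.

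### 1.2 An Outline of the Results in this Paper

Section 2 defines the model. Section 3 states the lower bound (Theorem 1) and the matching baseline. Section 4 proves the lower bound by removing blocks of clients one at a time, starting from the last. Its main tool is a regularity lemma for arbitrary messages (Lemma 1), which is proved in Appendix B.

### 1.3 Relevant References for this Paper

The closest work is [5], which followed Raz's lower bound for parity learning [6]. For isotropic Gaussian regression, it shows that $d^2/4$ bits of memory force $\Omega(d\log\log(1/\epsilon))$ samples. Quadratic space bounds are known for worst-case streams [7], and memory–query trade-offs are known for non-smooth convex optimization [8].

In distributed optimization, Arjevani and Shamir [9] prove a $\sqrt\kappa\log(1/\epsilon)$ round bound under a structural assumption on the algorithm. They note that their construction does not cover randomly partitioned data. The unconditional bit lower bounds of [10, 11] also let an adversary assign the data. In our setting, all clients sample from one distribution.

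## 2 Formal Setting and Some Preliminary Observations

**Outline and Important References.** Section 2.1 describes a homogeneous version of the regression task in [1, §5.4], with an unknown covariance. Section 2.2 replaces the zero-respecting algorithms of [1, §2.6] by all algorithms with a bounded state.

### 2.1 Federated Least Squares

**Definition 1 (Problem class).** An instance of $\mathcal P(d,\kappa,\sigma)$ produces samples
$$
a\sim\mathcal N(0,\Sigma),\qquad y=\langle a,x^\star\rangle+\text{noise},\qquad \kappa^{-1}I_d\preceq\Sigma\preceq I_d,\qquad \|x^\star\|\le1 .
$$
The noise is a centered Gaussian with variance at most $\sigma^2$, independent of $a$. Both $\Sigma$ and $x^\star$ are unknown.

Every client has the same objective $F(x)=\frac12\mathbb E(\langle a,x\rangle-y)^2$. Thus all the heterogeneity parameters of [1], and the third-order smoothness constant, are zero.

### 2.2 Algorithms with a Bounded State

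**Definition 2 (Algorithm with $S$ bits of state).** A fixed number of clients are contacted in sequence, each holding $K$ fresh samples. A client receives the current state in $\{0,1\}^S$. It replaces the state by any measurable function of the state, its samples and a shared random seed. The function may differ between clients. The output $\hat x$ is a function of the final state and the seed.

Let $N^\star$ be the smallest total number of samples for which such an algorithm achieves $\|\hat x-x^\star\|\le\epsilon$ with probability at least $1/2$ on every instance. Throughout, we write
$$
p:=\frac{\kappa}{\epsilon\sigma}.
$$

**Remark 1 (Intermittent communication).** A round in which $M$ fresh clients work in parallel fits Definition 2: the state holds the server's memory and the messages of the current round, or their running sum. Taking $K=1$ gives all streaming algorithms with $S$ bits of memory. This case also covers $M$ persistent machines that process any number of fresh samples per round, provided that their memories and messages total at most $S$ bits.

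## 3 Lower Bounds and Baselines

**Outline and Important References.** Section 3.1 records two known baselines. The second is a mini-batch form of the accelerated method of Jain et al. [12]. Section 3.2 states our main result.

### 3.1 Two Baselines

Ordinary least squares on $2d+1$ samples satisfies
$$
\mathbb E\|\hat x-x^\star\|^2\le\sigma^2\operatorname{tr}(\Sigma^{-1})/d\le\sigma^2\kappa .
$$
If $\sigma\le\epsilon/(10\sqrt\kappa)$, it therefore solves the problem with $\tilde O(d^2)$ bits of state. A single client holding $2d+1$ samples could also run it alone.

**Proposition 1.** With $MK\ge d+1$ samples per round, $R$ rounds of accelerated mini-batch SGD give
$$
\mathbb E\|x_R-x^\star\|^2\le2e^{-R/(2\sqrt\kappa)}+\sigma^2\sqrt\kappa .
$$

We include the short proof in Appendix A.

### 3.2 The Min-Max Sample Complexity

**Theorem 1 (Algorithm-independent lower bound).** There are numerical constants $c_1,c_2,\kappa_0>0$ such that the following holds. Let $\kappa\ge\kappa_0$, $\epsilon\in(0,1/4]$ and $\sigma\in(0,1]$. If
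$$
K\le c_1d\qquad\text{and}\qquad S+d\le d^2/p^{c_2},
$$
then
$$
N^\star\ge c_1\,d\sqrt\kappa\,\ln(1/\epsilon).
$$

**Corollary 1.** Suppose also that $\sigma\le\epsilon/(10\sqrt\kappa)$, and that $S$ exceeds a sufficiently large constant times $d\log(dp)$. Then
$$
N^\star=\Theta\big(d\sqrt\kappa\log(1/\epsilon)\big).
$$

The upper bound is Proposition 1 with $M=\lceil(d+1)/K\rceil$.

**Remark 2 (Rounds).** In the notation of [1], Theorem 1 says that $MKR=\Omega(d\sqrt\kappa\log(1/\epsilon))$. When $MK=\Theta(d)$, accelerated mini-batch SGD is therefore optimal in rounds as well. The cost of ill-conditioning persists up to $K=c_1d$ local samples and disappears at $K=2d+1$.

**Remark 3 (The conjecture of Sharan, Sidford and Valiant).** Take $\epsilon=1/4$ and $\sigma=1/\kappa$. Every streaming algorithm then needs either $d^2/\mathrm{poly}(\kappa)$ bits or $\Omega(d\sqrt\kappa)$ samples, for $d\ge\mathrm{poly}(\kappa)$. Choosing $\kappa=d^{\nu/(3c_2)}$ gives the separation stated in Section 1.1. Our result differs from the strongest reading of the conjecture in two ways. The memory threshold loses a polynomial in $\kappa$, and the proof does not cover zero or exponentially small label noise.

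## 4 Proving the Lower Bound

We hide the solution in the resolvent of a random matrix. For an algorithm restricted to matrix–vector products, each step of the Krylov sequence captures only an $O(\kappa^{-1/2})$ fraction of the remaining solution. We prove the same bound for a block of $\Theta(d)$ samples that is processed arbitrarily.

The difficulty is that an old message may look useless and become decodable later, when new samples arrive. Losing a constant factor per block to this effect would limit the argument to $O(\log d)$ blocks. We obtain additive errors by letting earlier clients publish a few more vectors, chosen with the help of a short hint.

**Outline and Relevant References.** Section 4.1 gives the instance, Sections 4.2 and 4.3 give the elimination step, and Section 4.4 concludes. Random matrices were used for matrix–vector lower bounds in [13, 14]. The backward induction is a form of round elimination [15]. Lemma 1 uses an energy increment as in weak regularity [16], and plays the role that restoring density plays in lifting theorems [17]. Revealing Gaussian noise in small increments is borrowed from stochastic localization [18].

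### 4.1 From Regression to a Resolvent

Put $n=\lfloor d/2\rfloor$, $\gamma=\sqrt{10/\kappa}\le1/10$ and $z=i\gamma$. We may assume $\sigma\le\gamma/2$, since replacing $\sigma$ by $\sigma\gamma/2$ shrinks the class and at most squares $p$.

Let $A$ be a symmetric $n\times n$ matrix with density proportional to $\exp(-\frac n4\|A\|_F^2)$. Fix a unit vector $b\in\mathbb R^n$, and define
$$
\mathcal R=(z-A)^{-1},\qquad r=\mathcal Rb,\qquad \theta=\frac{\sqrt{4+\gamma^2}-\gamma}{2},\qquad g=-i\theta .
$$
Then $\|\mathcal R\|\le1/\gamma$, $\theta\in[0.9,1]$ and $z-g=i/\theta$. Real subspaces and projections act on $\mathbb C^n$ by complexification. We write $\top$ for the transpose and $*$ for the conjugate transpose.

Let $\gamma_0=\sqrt{\gamma^2-\sigma^2}$. For independent $\xi_1,\xi_2,\zeta_1,\zeta_2\sim\mathcal N(0,I_n)$, a sample is
$$
a=\frac1{\sqrt{10}}\begin{pmatrix}A\xi_1+\sigma\zeta_1+\gamma_0\xi_2\\ A\xi_2+\sigma\zeta_2-\gamma_0\xi_1\end{pmatrix},\qquad y=\sqrt{\frac\gamma{20}}\;b^\top\xi_1 .
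$$
If $d$ is odd, append an independent standard Gaussian coordinate to $a$. Given $A$, the pair $(a,y)$ is jointly Gaussian. Computing its covariance gives
$$
\Sigma=\frac{A^2+\gamma^2}{10}\oplus\frac{A^2+\gamma^2}{10},\qquad x^\star=\sqrt{\frac\gamma2}\Big(-\operatorname{Re}r,\ \frac{\gamma_0}\gamma\operatorname{Im}r\Big),\tag{1}
$$
with noise variance $\sigma^2\gamma\|r\|^2/20$. The instance belongs to $\mathcal P(d,\kappa,\sigma)$ whenever $\|A\|\le3$ and $\gamma\|r\|^2\le2$.

We now give the algorithm more information. Let $\alpha=10^{-5}$ and $k=2\lfloor\alpha n/2\rfloor$. There are $T\le p$ *workers*. Worker $s$ sees all earlier messages $\Pi_{<s}$, together with
$$
G_s\qquad\text{and}\qquad Y_s=AG_s+\sigma W_s,
$$
and writes a message $\Pi_s\in\{0,1\}^S$. Here $G_s,W_s\in\mathbb R^{n\times k}$ have independent $\mathcal N(0,1/n)$ entries.

Two columns, rescaled by $\sqrt n$, produce one sample. If $K\le k/4$, a worker can simulate consecutive clients holding at least $k/4$ samples in total. Hence $T$ workers simulate any algorithm that uses at most $Tk/4$ samples.

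By averaging, we fix the algorithm's seed. We also condition each $G_s$ on having all singular values in $[1/2,2]$. This changes probabilities by at most $Te^{-\Omega(n)}$.

### 4.2 Sketches with Hints

Let $\Lambda=\lceil p^{c_3}\rceil$, where the large constant $c_3$ is chosen in Section 4.4. We take $c_2$ large enough that $S+n\le n^2\Lambda^{-50}$. Set
$$
L=T\Lambda^3,\qquad \delta=\frac\sigma{\sqrt L},\qquad \eta=\Lambda^{-12},\qquad m=\Lambda^{20}\Big\lceil1+\frac Sn\Big\rceil,\qquad h=\Lambda^7m .
$$
Then
$$
T\le\Lambda,\qquad \gamma^{-1}\le\Lambda,\qquad \delta^{-1}\le\Lambda^3,\qquad h\le n\Lambda^{-22}.\tag{2}
$$

Call a random variable $X$ *negligible* if $\mathbb E|X|\le p^C\Lambda^{-1/2}$. Here $C$ is a numerical constant that does not depend on $c_3$ or on the objects being quantified over. We write $X\approx X'$ if $X-X'$ is negligible, and $X\lessapprox X'$ if $(X-X')_+$ is negligible. All quantities we compare have second moments polynomial in $\Lambda$, so events of probability $e^{-\Omega(n)}$ can be ignored. In particular, we may assume $\|A\|\le3$ in these comparisons.

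Split the noise as $\sigma W_s=\delta\sum_{j=1}^LW_{s,j}$, where the $W_{s,j}$ are independent copies of $W_s$. Put
$$
Y_{s,\ell}=AG_s+\delta\sum_{j>\ell}W_{s,j}.
$$
Let $U_1,\dots,U_L$ be independent auxiliary seeds. The *view* of worker $s$ at level $\ell$ is
$$
X_{s,\ell}=(\Pi_{<s},\,G_s,\,Y_{s,0},\dots,Y_{s,\ell},\,U_{\le\ell}).
$$
A *hint* at level $\ell$ is any bit string determined by $A$, all the matrices $G_s$ and $W_{s,j}$, and $U_{\le\ell}$. In particular, a hint may depend on $r$.

Fix an $\eta$-net $\mathcal N_\eta$ of the unit ball of $\mathbb R^n$. Such a net needs at most $\log_2(3/\eta)\le\Lambda$ bits per dimension.

**Definition 3 (Sketch).** A sketch of time $t$ and level $\ell\le L$ consists of a level-$\ell$ hint $H$ of at most $4T\ell m\Lambda$ bits, and at most $2+8T\ell$ random vectors in $\mathcal N_\eta$. Each vector belongs to a fixed worker $s\le t$ and is a function of $(X_{s,\ell},H)$. We denote the span of the vectors by $V$.

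Every sketch has at most $\Lambda^6$ vectors and at most $h$ hint bits. A sketch of time $0$ has $V=\{0\}$.

Consider a sketch of time $t<T$. Let $P^0$ project onto $V^\perp$, and let $P^1$ project onto $(V+\operatorname{range}G_{t+1})^\perp$. Put $g^0=g$ and $g^1=(1-k/n)g$. For $\iota\in\{0,1\}$, define
$$
\psi^\iota=P^\iota(A-g^\iota)P^\iota r .
$$
A random vector in $\mathbb C^n$ is *$\iota$-admissible* if it is a function of
$$
\text{the sketch},\quad \Pi_{\le t},\quad U_{\le\ell},\quad G_{t+1},\quad (W_{t+1,j})_j,\quad A(I-P^\iota),
$$
and one further level-$\ell$ hint $H'$ of at most $h$ bits. Admissibility is preserved when the sketch is enlarged. For $\iota=1$, the list determines $AG_{t+1}$, and hence the view of worker $t+1$ at every level up to $\ell$.

### 4.3 Eliminating One Worker

We use two lemmas, both proved in Appendix B.

**Lemma 1 (Regularity).** Every sketch of time $t<T$ and level $\ell_0\le L-\Lambda^3$ can be enlarged to a sketch of time $t$ and level at most $\ell_0+\Lambda^3$ with the following property. For $\iota\in\{0,1\}$ and every $\iota$-admissible $u$ with $\|u\|\le1$,
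$$
u^\top\psi^\iota\approx0 .
$$

**Lemma 2 (A fresh block is in general position).** For any sketch of time $t<T$, consider the operator
$$
\mathcal L=P^0(z-A)P^0+P^1(A-g^1)P^1
$$
on the range of $P^0$. Except with probability $e^{-\Omega(n)}$, it is invertible and $\|\mathcal L^{-1}\|\le c_4$, where $c_4\ge1$ is a numerical constant.

Put $c_5=2c_4^2$, and take $\kappa_0$ large enough that $c_5\gamma\le1/2$.

**Lemma 3 (One-step lemma).** Let $V^+$ be the span of a sketch of time $t+1$ and level $\ell_0\le L-\Lambda^3$. There is a sketch of time $t$ and level at most $\ell_0+\Lambda^3$ whose span $V$ satisfies
$$
(1-c_5\gamma)\operatorname{dist}(r,V)^2\lessapprox\operatorname{dist}(r,V^+)^2 .
$$

*Proof.* Remove the vectors of worker $t+1$, and call their span $V_{\rm new}$. Keep the hint and the other vectors, and enlarge them using Lemma 1. The resulting span $V$ satisfies $V^+\subseteq V+V_{\rm new}$. Define
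$$
f=P^0r,\qquad \rho=P^0(z-A)f=P^0\big(b+A(I-P^0)r\big).
$$

*Step 1: the residual $\rho$ is small.* An extra hint can specify $(I-P^0)r\in V$ to accuracy $O(\eta/\gamma)$, using at most $2\Lambda^7\le h$ bits. Thus $\bar\rho$ is $0$-admissible up to a negligible rounding error, and its norm is at most $4/\gamma$. Lemma 1 gives $\rho^*(A-g)f\approx0$. Therefore
$$
\|\rho\|^2=\rho^*(z-A)f\approx(z-g)\rho^*f=\frac i\theta\,\rho^*f .
$$
Since $A$ is real symmetric, $\operatorname{Im}(\rho^*f)=\operatorname{Im}\big(f^*(\bar z-A)f\big)=-\gamma\|f\|^2$. Taking real parts yields
$$
\|\rho\|^2\approx\frac\gamma\theta\|f\|^2 .\tag{3}
$$

*Step 2: the last worker gains at most the residual.* Choose $\phi\in P^0V_{\rm new}$ with $\|\phi\|\le1$ such that $|\phi^\top f|$ is the norm of the projection of $f$ onto $P^0V_{\rm new}$. With a hint for its coefficients, $\phi$ is $1$-admissible up to a negligible rounding error.

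The operator $\mathcal L$ is complex symmetric. It depends on $A$ only through $A(I-P^1)$, because its two terms in $P^1AP^1$ cancel. Hence $\mathcal L^{-1}\phi$ is also $1$-admissible up to rounding. We set it to zero if the bound in Lemma 2 fails. Since $\mathcal Lf=\rho+\psi^1$, Lemmas 1 and 2 give
$$
|\phi^\top f|=\big|(\mathcal L^{-1}\phi)^\top(\rho+\psi^1)\big|\lessapprox c_4\|\rho\| .
$$
Squaring and using (3), we get $|\phi^\top f|^2\lessapprox c_5\gamma\|f\|^2$. The lemma follows from
$$
\operatorname{dist}(r,V^+)^2\ge\operatorname{dist}(r,V+V_{\rm new})^2=\|f\|^2-|\phi^\top f|^2 .\qquad\square
$$

### 4.4 Putting it All Together

*Proof of Theorem 1.* Let $T=\lfloor\ln(1/\epsilon)/(2c_5\gamma)\rfloor$. Then
$$
1\le T\le p,\qquad T=\Omega\big(\sqrt\kappa\ln(1/\epsilon)\big),\qquad (1-c_5\gamma)^T\ge\epsilon .
$$

Suppose that an algorithm uses at most $Tk/4$ samples. Project its output onto the unit ball, and round its two $n$-dimensional halves to $\mathcal N_\eta$. These two vectors form a sketch of time $T$ and level $0$, with span $V_T$.

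We have $\gamma_0^2\ge\frac34\gamma^2$. By (1), success on an instance in the class therefore implies
$$
\gamma\operatorname{dist}(r,V_T)^2\le\tfrac83(\epsilon+2\eta)^2\le3\epsilon^2\le\tfrac34\epsilon .\tag{4}
$$

Now apply Lemma 3 a total of $T$ times. The levels stay within $L=T\Lambda^3$, and the last span is $\{0\}$. The errors add, so
$$
(1-c_5\gamma)^T\|r\|^2\lessapprox\operatorname{dist}(r,V_T)^2 .
$$
By Fact 2 in Appendix B, $\gamma\|r\|^2\approx\theta$. Hence
$$
0.9\,\epsilon\lessapprox\gamma\operatorname{dist}(r,V_T)^2 .
$$
Markov's inequality bounds the probability of (4) by $p^{O(1)}\Lambda^{-1/2}$. The same bound covers the event that the instance lies outside the class. For a large enough $c_3$, the total is below $1/4$. The algorithm therefore cannot succeed with probability $1/2$ on every instance.

Thus $N^\star>Tk/4=\Omega(d\sqrt\kappa\ln(1/\epsilon))$. $\square$

## 5 Conclusion

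For low-noise Gaussian least squares in high dimension, the min-max sample complexity is $\Theta(d\sqrt\kappa\log(1/\epsilon))$ for every state size from $\tilde O(d)$ to $d^2/\mathrm{poly}(p)$. This holds even when clients are statistically identical and can compute anything from a small constant times $d$ samples.

**Outlook and Open Problems.** Our proof uses the noise to smooth the messages, so the noiseless case remains open. We have not optimized $c_2$, and do not know whether the memory threshold is $\Omega(d^2)$ uniformly in $\kappa$. It would also be valuable to determine the round complexity when $MK\gg d$, and when clients reuse a fixed local data set.

## Appendix A: Additional Details for Section 3

*Proof of Proposition 1.* Let $\mu=1/\kappa$ and $\beta=\sqrt\mu/2$. Start from $x=v=0$ and iterate
$$
w=\frac{x+\beta v}{1+\beta},\qquad x^+=w-\tfrac12\hat g,\qquad v^+=(1-\beta)v+\beta w-\frac\beta\mu\hat g,
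$$
where $\hat g$ is the mini-batch gradient at $w$. For the analysis, translate so that $x^\star=0$, and put $q=\|w\|_\Sigma^2$.

We have $\mathbb E\hat g=\Sigma w$. Gaussian fourth moments give
$$
\mathbb E\|\hat g\|^2\le\mathbb E\|\hat g\|_{\Sigma^{-1}}^2\le q+\frac{(d+1)q+d\sigma^2}{MK}\le2q+\sigma^2 .
$$
Also, $\beta\big((1-\beta)v+\beta w\big)=w-(1-\beta)x$. Therefore
$$
\begin{aligned}
\mathbb E\|x^+\|^2&\le\|w\|^2-q+\tfrac14(2q+\sigma^2),\\
\mu\,\mathbb E\|v^+\|_{\Sigma^{-1}}^2&\le(1-\beta)\mu\|v\|_{\Sigma^{-1}}^2+\beta\|w\|^2-2\langle w,w-(1-\beta)x\rangle+\tfrac14(2q+\sigma^2).
\end{aligned}
$$
Add these inequalities and use $2\langle w,x\rangle-\|w\|^2\le\|x\|^2$. The potential $\Psi=\|x\|^2+\mu\|v\|^2_{\Sigma^{-1}}$ then satisfies
$$
\mathbb E\Psi^+\le(1-\beta)\Psi+\sigma^2/2 .
$$
Initially $\Psi\le2$, which proves the claim. $\square$

The state consists of $x$, $v$ and a running sum of gradients. In the setting of Corollary 1, round every stored number without bias to a grid of width $(dp)^{-C}$. This adds an arbitrarily small inverse polynomial to the recursion. By Markov's inequality, all stored numbers stay below $\mathrm{poly}(dp)$ with probability $0.99$. So $O(d\log(dp))$ bits suffice.

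## Appendix B: Additional Details for Section 4

### B.1 Useful Technical Facts

**Fact 1 (Norms of Gaussian matrices [19]).** Consider a $j\times k$ matrix with independent $\mathcal N(0,1/n)$ entries. Except with probability $2e^{-t^2/2}$, its norm is at most $(\sqrt j+\sqrt k+t)/\sqrt n$ and, if $j\ge k$, its smallest singular value is at least $(\sqrt j-\sqrt k-t)/\sqrt n$. Except with probability $e^{-\Omega(n)}$, we have $\|A\|\le3$, and a fixed $k\times k$ principal block of $A$ has norm at most $3\sqrt\alpha$.

**Fact 2 (Semicircle law).** For any orthogonal projection $P$ independent of $A$,
$$
\tfrac1n\operatorname{tr}(P\mathcal R)\approx\tfrac{\operatorname{rank}P}{n}\,g,\qquad \gamma\|r\|^2\approx\theta .
$$

To see this, note that rotation invariance gives $\mathbb E\mathcal R=\bar gI$ for a scalar $\bar g$. The Gaussian Poincaré inequality bounds the variances of $\frac1n\operatorname{tr}(P\mathcal R)$ and $b^\top\mathcal Rb$ by $O(1/(n\gamma^4))$. Gaussian integration by parts gives $|\bar g(z-\bar g)-1|=O(1/(n\gamma^4))$; see [20, §2.4.1]. The left side equals $|\bar g-g|\,|z-g-\bar g|$, and $\operatorname{Im}(z-g-\bar g)\ge1$. Finally, $\gamma\|r\|^2=-\operatorname{Im}(b^\top\mathcal Rb)$.

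**Fact 3 (Talagrand's inequality [21]).** If $\nu$ is a Gaussian measure with inverse covariance at least $\lambda I$, then
$$
W_2^2(\nu',\nu)\le\frac2\lambda\,\mathrm{KL}(\nu'\|\nu)
$$
for every $\nu'$. In particular, if $\Delta$ has independent $\mathcal N(0,1/n)$ entries, then
$$
\mathbb E\big\|\mathbb E[\Delta\mid\mathcal F]\big\|_F^2\le\frac2n\,I(\Delta;\mathcal F).
$$
Information is measured in nats, so a $j$-bit variable has entropy at most $j$.

### B.2 Integration by Parts in the Presence of Hints

Fix a sketch of time $t<T$ and level $\ell<L$. For $s\le t$, put
$$
\Delta_s=W_{s,\ell+1},\qquad Z_s=\Delta_sG_s^\top+G_s\Delta_s^\top,\qquad Z=\frac1\delta\sum_{s\le t}Z_s .
$$

**Lemma 4.** For every $\iota$-admissible $u$ with $\|u\|\le1$,
$$
u^\top\psi^\iota\approx u^\top P^\iota ZP^\iota r .
$$

*Proof.* Write $P=P^\iota$. We may assume that $u=Pu$ and, by linearity, that $u$ is real. Define
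$$
\Phi(A)=u^\top(A-Z)Pr-\tfrac1n\operatorname{tr}(P\mathcal R)\,u^\top r .
$$
The projection $P$ differs from a projection independent of $A$ by a projection of rank at most $\Lambda^6$. So Fact 2 gives $\frac1n\operatorname{tr}(P\mathcal R)\approx g^\iota$, and it remains to show that $\Phi(A)\approx0$.

*Step 1: the Gaussian posterior.* Let $\mathcal D$ consist of $U_{\le\ell}$, $G_{t+1}$ and $(W_{t+1,j})_j$, together with the following variables for all $s\le t$:
$$
G_s,\qquad Y_{s,0},\dots,Y_{s,\ell},\qquad (W_{s,j})_{j>\ell+1}.
$$
Given $\mathcal D$, each $\Delta_s$ is a constant minus $AG_s/\delta$. We regard $\Delta_s$ and $Z$ as functions of $A$ in this way. The conditional law of $A$ is Gaussian, with density proportional to
$$
\exp\Big(-\frac n4\|A\|_F^2-\frac n2\sum_{s\le t}\|\Delta_s\|_F^2\Big).
$$
Its inverse covariance is at least $n/2$. Its logarithmic derivative in a symmetric direction $D$ is $-\frac n2\langle A-Z,D\rangle$.

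*Step 2: removing the hints.* Choose $\omega\in\{\pm1,\pm i\}$ with $\operatorname{Re}(\omega\Phi(A))\ge|\Phi(A)|/\sqrt2$, and put $\bar H=(H,H',\omega)$. Then $I(A;\bar H\mid\mathcal D)\le2h+2$.

Given $(\mathcal D,\bar H)$, the projection $P$ is fixed. If we also condition on $A(I-P)$, then $u$ is fixed. Under this conditioning, let $A'$ have the Gaussian law from Step 1, conditioned on the affine constraint $A'(I-P)=A(I-P)$. By the chain rule, the conditional law of $A$ has average KL divergence at most $2h+2$ from that of $A'$. Fact 3 gives a coupling with
$$
\mathbb E\|A-A'\|_F^2=O(h/n).
$$
The resolvent identity and $\|G_s\|\le2$ imply
$$
|\Phi(A)-\Phi(A')|\le O(\gamma^{-3})\big(T\delta^{-2}+\|A-Z\|\big)\|A-A'\|_F .
$$
By Cauchy–Schwarz and (2), the expectation of the right side is $O(\Lambda^{10}\sqrt{h/n})=O(1/\Lambda)$.

*Step 3: integration by parts.* Let $(e_j)$ be a real orthonormal basis of the range of $P$. The directions $D_j=ue_j^\top+e_ju^\top$ preserve the affine constraint. Under the conditional law of $A'$, with every quantity evaluated at $A'$,
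$$
n\,\mathbb E\big[u^\top(A'-Z)e_j\;e_j^\top r\big]=\mathbb E\big[e_j^\top\mathcal RD_jr\big].
$$
Summing over $j$ gives $\mathbb E\Phi(A')=\frac1n\mathbb E[r^\top P\mathcal Ru]$, which has modulus at most $1/(n\gamma^2)$. The phase $\omega$ is fixed under the conditioning. Therefore
$$
\mathbb E|\Phi(A)|\le\sqrt2\,\big|\mathbb E[\omega\Phi(A)]\big|=O(1/\Lambda).\qquad\square
$$

### B.3 A Short Message Biases Few Directions

The next lemma uses independent copies to amortize the length of a message over many directions, in the spirit of [8].

**Lemma 5.** Let $\Delta\in\mathbb R^{n\times k}$ have independent $\mathcal N(0,1/n)$ entries, and let it be independent of a random variable $O$. Suppose that:

- $X$ is a function of $O$, and $G$ is a function of $X$ with $\|G\|\le2$;
- $H$ is an $h$-bit function of $(O,\Delta)$;
- $E$ is a $C$-bit function of $(X,\Delta,H)$;
- $w$ is a function of $(O,H,E)$ with values in the unit ball of $\mathbb R^n$.

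Then there is an orthogonal projection $\Gamma$ of rank at most $m$, determined by $(X,\Delta,H)$ and an independent seed, with the following property. For every $h$-bit function $H'$ of $(O,\Delta)$, and every function $u$ of $(O,H,E,H')$ with values in the unit ball of $\mathbb R^n$,
$$
\mathbb E\big|u^\top(\Delta G^\top+G\Delta^\top)(I-\Gamma)w\big|\le12\sqrt{\frac{C/m+h}{n}} .
$$

*Proof.* Given $(X,\Delta,H)$, draw independent copies $w_1,\dots,w_m$ from the conditional law of $w$. Let $\Gamma_j$ project onto $\operatorname{span}(w_1,\dots,w_{j-1})$. Take $\Gamma=\Gamma_j$ for a uniformly random $j\in[m]$. This construction does not depend on $u$ or $H'$.

Extend the $w_j$ to conditionally independent copies $(O_j,H_j')$ of $(O,H')$, with corresponding vectors $u_j$. The Gram–Schmidt residuals $w_j'=(I-\Gamma_j)w_j$ are orthogonal and have norm at most $1$. By exchangeability, the expectation in the lemma equals
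$$
\frac1m\,\mathbb E\sum_{j=1}^m\varepsilon_j\,u_j^\top(\Delta G^\top+G\Delta^\top)w_j'=\frac1m\,\mathbb E\big\langle\Delta,(B+B^\top)G\big\rangle,\tag{5}
$$
where the $\varepsilon_j$ are the signs that make each term nonnegative and $B=\sum_j\varepsilon_ju_jw_j'^\top$. Orthogonality gives $\|(B+B^\top)G\|_F\le4\sqrt m$.

The matrix $(B+B^\top)G$ is determined by $\mathcal F=\big(X,H,E,(O_j,H_j',\varepsilon_j)_j\big)$. Since $E$ is a function of $(X,\Delta,H)$,
$$
I(\Delta;O\mid X,H,E)\le I(\Delta;O\mid X,H)\le I(\Delta;O,H\mid X)\le h .
$$
The copies are conditionally independent given $(X,H,E,\Delta)$, so their information about $\Delta$ is subadditive. Thus
$$
I(\Delta;\mathcal F)\le(h+C)+2mh+m\le C+4mh .
$$
In (5), replace $\Delta$ by $\mathbb E[\Delta\mid\mathcal F]$. Cauchy–Schwarz and Fact 3 bound the result by $4\sqrt{2(C+4mh)/(mn)}$, which proves the claim. $\square$

### B.4 Proof of Lemma 1

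We build increasing sketches of levels $\ell_0+j$, for $j=0,\dots,\Lambda^3$. Denote their spans by $V_j$. Define $P_j^\iota$ and $\psi_j^\iota$ accordingly, and put $f_j^\iota=P_j^\iota r$.

*Step 1: construction.* At stage $j$, let $\ell=\ell_0+j$. For each $s\le t$, each $\iota$, and each
$$
w\in\{\gamma\operatorname{Re}f_j^\iota,\ \gamma\operatorname{Im}f_j^\iota\},
$$
apply Lemma 5 with the following choices:

- $\Delta=\Delta_s$, $G=G_s$, and $H$ is the current hint.
- $O$ consists of $A$, $U_{\le\ell}$, all the matrices $G_{s'}$, and all the noise increments except $\Delta_s$.
- $X=(\Pi_{<s},G_s,W_{s,1},\dots,W_{s,\ell},Y_{s,\ell+1},U_{\le\ell})$.
- $E$ consists of $\Pi_s$ and the current vectors of worker $s$.
- The independent seed is $U_{\ell+1}$.

The pair $(X,\Delta)$ determines $X_{s,\ell}$, so $E$ has the required form. Its length is at most $S+n\Lambda^7\le mn\Lambda^{-13}$. The other workers' views depend on $\Delta_s$ only through $\Pi_s$. Hence $(O,H,E)$ determines the whole sketch and $w$. Together with $H'$, it also determines any admissible vector. The hypotheses of Lemma 5 therefore hold, and its error bound is $O(\Lambda^{-6})$.

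The resulting projection $\Gamma$ is a function of $(X_{s,\ell+1},H)$. Append to the hint the coordinates of $\Gamma w$ in an orthonormal basis of its range, to Euclidean accuracy $\eta$. This takes at most $m\Lambda$ bits. Worker $s$ can now compute $e\in\mathcal N_\eta$ with
$$
\|e-\Gamma w\|\le2\eta .
$$
Its new view determines $Z_s$, and $\|Z_s\|\le8$ except with probability $e^{-\Omega(n)}$. So it can also compute $e'\in\mathcal N_\eta$ with $\|8e'-Z_se\|\le8\eta$. On the exceptional event, $e'$ is arbitrary.

Add $e$ and $e'$ to the sketch. One stage adds at most $8T$ vectors and $4Tm\Lambda$ hint bits, as Definition 3 allows.

*Step 2: a bound at one stage.* Fix $\iota$ and drop it from the notation. Since $w=P_jw$ and $\|P_{j+1}\Gamma w\|\le2\eta$,
$$
\|\Gamma w\|^2=\langle\Gamma w,w\rangle\le\|\Gamma w\|\,\|(P_j-P_{j+1})w\|+2\eta .
$$
It follows that
$$
\|\Gamma w\|\le\gamma\|f_j-f_{j+1}\|+\sqrt{2\eta}.
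$$
Also, $\|P_{j+1}Z_s\Gamma w\|\le24\eta$. For any $u$ with $\|u\|\le1$, this gives
$$
|u^\top P_jZ_s\Gamma w|\le8\|\Gamma w\|\,\|(P_j-P_{j+1})u\|+24\eta .
$$

Now let $u$ be admissible at stage $j$. Lemma 5, applied to the real and imaginary parts of $P_ju$, gives $\mathbb E|u^\top P_jZ_s(I-\Gamma)w|=O(\Lambda^{-6})$. Sum over $s$ and the two choices of $w$, and multiply by $1/(\delta\gamma)$. Since $T/(\delta\gamma)\le\Lambda^5$, the error terms total $O(1/\Lambda)$. Lemma 4 then yields
$$
|u^\top\psi_j|\lessapprox\frac{16T}\delta\,\|f_j-f_{j+1}\|\,\|(P_j-P_{j+1})u\| .\tag{6}
$$

*Step 3: averaging over a window.* Divide the stages into $\Lambda^2$ windows of length $\Lambda$. Let $j$ be the start of a window, and let $u$ be admissible at stage $j$ with $\|u\|\le1$. Then (6) applies to the same $u$ at every stage $i$ of the window.

The projections $P_i-P_{i+1}$ are mutually orthogonal. Averaging (6) over the window and applying Cauchy–Schwarz gives
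$$
|u^\top\psi_j|\lessapprox\mathcal E_j:=\frac{16T}{\delta\Lambda}\|f_j-f_{j+\Lambda}\|+\max_{j\le i<j+\Lambda}\|\psi_j-\psi_i\| .\tag{7}
$$
The quantity $\mathcal E_j$ does not depend on $u$.

*Step 4: choosing a window.* By orthogonality, the average of $\|f_j-f_{j+\Lambda}\|$ over all windows is at most $\|r\|/\Lambda$. So the first term of $\mathcal E_j$ averages to at most
$$
\frac{16T}{\delta\gamma\Lambda^2}=\frac{16T^{3/2}}{\sigma\gamma\sqrt\Lambda}.
$$

For the second term, collect the windows into $\Lambda$ groups of $\Lambda$ consecutive windows. Let $j_0$ be the first stage of the group containing $j$. For $j\le i<j+\Lambda$,
$$
\|\psi_j-\psi_i\|\le2\|A-g^\iota\|\,\|f_{j_0}-f_{j_0+\Lambda^2}\|+\big\|(P_j-P_{j+\Lambda})(A-g^\iota)f_{j_0}\big\| .
$$
Average the first summand over groups, and the second over the windows within each group. By orthogonality again, the total average is at most $3\|A-g^\iota\|/(\gamma\sqrt\Lambda)$.

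The average of $\mathcal E_j^0+\mathcal E_j^1$ over windows is therefore negligible. Choose a deterministic $j$ that minimizes its expectation. By (7), the sketch at stage $j$ has the required property. $\square$

### B.5 Proof of Lemma 2

Let $\mathcal G=\operatorname{range}G_{t+1}$ and $\epsilon_0=18\sqrt\alpha<0.06$. We claim that, except with probability $e^{-\Omega(n)}$, every unit vector $x\in\mathcal G$ satisfies
$$
\|\mathrm{Proj}_Vx\|\le\epsilon_0,\qquad \|\mathrm{Proj}_VAx\|\le\epsilon_0,\qquad \|\mathrm{Proj}_{\mathcal G}Ax\|\le\epsilon_0,\qquad \|Ax\|\ge1-\epsilon_0 .\tag{8}
$$

The last two bounds follow from Fact 1 in a basis adapted to $\mathcal G$, because $\mathcal G$ is independent of $A$.

For the first two, substitute a fixed string for the hint. The subspace $V+AV$ is then independent of $G_{t+1}$, and its dimension is at most $2\Lambda^6\le\alpha n$. Fact 1 gives $\|\mathrm{Proj}_{V+AV}G_{t+1}\|\le3\sqrt\alpha$, except with probability $O(e^{-\alpha n/2})$. By (2), we can take a union bound over all $2^h$ strings. The bounds now follow from $\|A\|\le3$ and the fact that the singular values of $G_{t+1}$ are at least $1/2$.

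Let $Q=P^0-P^1$, whose range is $P^0\mathcal G$, and let $B=P^1AQ$. The first bound in (8) says that $V$ and $\mathcal G$ are nearly orthogonal. Together with the next two, it gives
$$
\|\mathrm{Proj}_{V+\mathcal G}Ax\|\le\epsilon_0\sqrt{\frac2{1-\epsilon_0}}\le2\epsilon_0 .
$$
Therefore
$$
\|BP^0x\|=\|P^1A(x-\mathrm{Proj}_Vx)\|\ge1-6\epsilon_0\ge\tfrac12\|P^0x\| .
$$
Thus $B^\top B\succeq\frac14$ on the range of $Q$.

Write $z-g^1=i\omega$, where $\omega\in[1/2,2]$. With respect to the ranges of $Q$ and $P^1$,
$$
\mathcal L=\begin{pmatrix}i\gamma-QAQ&-B^\top\\-B&i\omega\end{pmatrix}.
$$
The Schur complement of the lower right block is
$$
-QAQ+i\big(\gamma+B^\top B/\omega\big).
$$
Its imaginary part is at least $1/8$, so its inverse has norm at most $8$. Since $\|B\|\le3$, the block inversion formula bounds $\|\mathcal L^{-1}\|$ by a numerical constant. $\square$

## References

1. K. K. Patel. *What Makes Local Updates Effective: The Role of Data Heterogeneity and Smoothness.* Ph.D. thesis, TTIC, 2025. arXiv:2507.00195.
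2. K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov and L. Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
3. B. Woodworth, B. Bullins, O. Shamir and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.
4. K. Novoselov, Y. Dorn, D. Dvinskikh and A. Gasnikov. The minimax complexity of federated optimization under interpolation: the role of oracle models. arXiv:2610.38354, 2026.
5. V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.
6. R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. FOCS, 2016.
7. Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.
8. A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
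9. Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
10. D. Alistarh and J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.
11. M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff and G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.
12. P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli and A. Sidford. Accelerating stochastic gradient descent for least squares regression. COLT, 2018.
13. M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
14. M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
15. P. B. Miltersen, N. Nisan, S. Safra and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 1998.
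16. A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
17. M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.
18. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 2013.
19. K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
20. G. W. Anderson, A. Guionnet and O. Zeitouni. *An Introduction to Random Matrices.* Cambridge University Press, 2010.
21. M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 1996.
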